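# Yuille–Poggio's Flow Misses the Global Minimizer of Polynomials with Uniform Random Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexification by heat evolution, followed by backward integration of the Yuille–Poggio equation, minimizes quartics and is known to fail on some sextics. We show that in high degree failure is typical. Let $p$ be a monic polynomial of even degree whose $n$ critical points are independent and uniform on $[-1,1]$. With probability tending to one, its global minimizer is an extreme critical point, and the fingerprint of this point disappears at a time of order $n^{-2}$. Convexification takes a time of order at least $n^{-1}$. Even if all critical points at a scale $t\gg n^{-2}$ are traced backward, the global minimizer is therefore missed with probability tending to one. We also locate the point that the algorithm returns. It lies at distance of order $n^{-1/3}$ from the centre of the interval, and its limit law is given by a fair-coin bisection of a Brownian path.

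**Keywords:** polynomial optimization · heat equation · Yuille–Poggio flow · random polynomials · Brownian motion with parabolic drift

**Mathematics Subject Classification:** 90C26 · 35K05 · 60F05 · 60J65

## 1 Background and Motivations

The idea of smoothing an objective by the heat equation and tracing its minimizer back goes back at least to Piela, Kostrowicki and Scheraga [3] in 1989. Arıkan, Burachik and Kaya [2] developed a trajectory method based on Steklov's moving average. They proved that it minimizes quartics, and they reported success on most of their randomly generated polynomials of higher degree.

In 2023, Wang [1] replaced the moving average by the Gaussian density $g_t$ of variance $t$. For a monic polynomial $p$ of even degree, $p(x,t)=(p*g_t)(x)$ is convex in $x$ when $t$ is large. Its minimizer is then followed down to $t=0$ along the equation of Yuille and Poggio [4],

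$$\frac{dx}{dt}=-\frac{p_{xxx}(x,t)}{2p_{xx}(x,t)}.\tag{1.1}$$

Wang's criterion is that the global minimizer is reached exactly when it lies in the *escape zone*, that is, when its trajectory never merges with another one. That paper verifies success for quartics and gives sextic examples of both success and failure.

These examples leave open the possibility that the quartic result extends to most polynomials of high degree. It might also be rescued by stopping the evolution early and tracing all remaining critical points. We test both possibilities on the model

$$p'(y)=(n+1)\,q(y),\qquad q(y)=\prod_{i=1}^n(y-X_i),\tag{1.2}$$

where $n$ is odd and the $X_i$ are independent and uniform on $[-1,1]$. As far as we recall, this is, up to scale, the model used in the experiments of [2]. **Model (1.2) is assumed throughout.**

Earlier work does not seem to address this question. Mobahi and Fisher [5] bound the endpoint of Gaussian continuation in terms of a complexity of the objective, and Jo [6] studies local branches and jumps of the smoothed minimizer. The heat flow of random polynomials is studied by Hall, Ho, Jalowy and Kabluchko [7] and, for independent roots, by Jalowy [8]. Their limit theorems describe the empirical distribution of all complex zeros, which does not detect the fate of a single real zero. Dembo and Mukherjee [9] study the absence of zero crossings for heat flow with random data.

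Our picture of the evolution is borrowed from Burgers turbulence. There Laplace's method turns a heat integral into a contact problem for parabolas [10], and Brownian data produce a genealogy of shocks [11]. We use Groeneboom's description of the contact points [12, 13], and the exponent $1/3$ has the same origin as in [14]. Our integrand, however, changes sign $n$ times. We must rule out cancellation, and it is the signs that select the surviving zero.

The main symbols are listed below. We write "w.h.p." for "with probability tending to one as $n\to\infty$", and use $O_P,o_P$ for orders in probability.

| Notation | Definition | Index |
|---|---|---|
| $x^*,\ T^*$ | global minimizer and its lifetime | Section 2.1 |
| $\xi_n$ | output of the backward algorithm | Section 2.1 |
| $V$ | logarithmic potential | (2.1) |
| $\beta_c,\ \kappa,\ \ell,\ \omega$ | constants and scales | (2.2) |
| $M(\alpha,b),\ \mathcal C_b$ | Brownian contact sets | Section 3.1 |
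| $Z$ | limit of the random bisection | Definition 3.1 |

Our main contribution is a negative answer to both questions. Theorem 3.1 gives the exact order of the scale at which the global minimizer is lost. Theorem 3.2 gives the limit law of the point found in its place.

## 2 Heat evolution of the critical points

### 2.1 Branches of the fingerprint

Put $u(x,t)=(q*g_t)(x)=p_x(x,t)/(n+1)$. A *branch* on $[0,t]$ is a continuous function $x(\cdot)$ with $u(x(s),s)=0$ for $0\le s\le t$. The *lifetime* of a critical point $h$ of $p$ is the supremum of those $t$ for which some branch on $[0,t]$ has $x(0)=h$.

The critical values of $p$ are almost surely distinct, since $p(X_i)=p(X_j)$ is a nontrivial polynomial condition. Let $x^*$ be the global minimizer and $T^*$ its lifetime. The next lemma is a form of the classical fact that heat evolution creates no zeros.

**Lemma 2.1.** *Almost surely, no $u(\cdot,t)$ has a real zero of multiplicity at least three. Every simple real zero of $u(\cdot,t)$ then lies on a unique branch on $[0,t]$, and this branch solves (1.1). For large $t$ there is exactly one real zero, and it is simple.*

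*Proof.* If there is a triple zero, then $q=e^{-t\partial^2/2}[(x-x_0)^3r(x)]$ with $r$ monic. This family has $n-1$ parameters, whereas the $n$ lower coefficients of $q$ have a joint density.

Near a double zero $(x_0,t_0)$, the heat equation gives

$$u=c\,[(x-x_0)^2+t-t_0]+o\big((x-x_0)^2+|t-t_0|\big),\qquad c\ne0.$$

So a double zero is not a limit of zeros with $t>t_0$. Zeros stay bounded in bounded time, and the implicit function theorem therefore continues a simple zero down to time $0$.

Finally, $t^{-n/2}u(\sqrt t\,x,t)$ converges coefficientwise to $\mathbb E(x+W_1)^n$, where $W_1$ is standard normal. This polynomial has a positive derivative. ∎

In particular there is a unique branch on $[0,\infty)$. Its value $\xi_n$ at time $0$ is the output of the algorithm.

### 2.2 A comparison principle

**Lemma 2.2.** *Let $x(\cdot)$ be a branch on $[0,t]$ with $x(0)=h$. If $x>x(t)$, then*

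$$|u(x,t)|\le\int_h^\infty|q(y)|\,g_t(x-y)\,dy.$$

*If $x<x(t)$, the same bound holds with the integral over $(-\infty,h)$.*

*Proof.* Let $W$ be Brownian motion started at $x$. Stop the martingale $u(W_s,t-s)$ when $W_s=x(t-s)$, where it vanishes. Then $u(x,t)=\mathbb E[q(W_t);\text{ not stopped by time }t]$. On this event $W_t$ lies on the asserted side of $h$. ∎

### 2.3 Two estimates for random products

Define

$$V(y)=1+\mathbb E\log|y-X_1|=\tfrac12\big[(1+y)\log|1+y|+(1-y)\log|1-y|\big].\tag{2.1}$$

Since $V''=1/(1-y^2)$, the ratio $V(y)/y^2$ increases from $1/2$ to $\log2$ on $(0,1]$. It tends to $0$ at infinity, and $V'(1+)=+\infty$. So it attains its maximum at some $y_c>1$. Set

$$\beta_c=\frac{2V(y_c)}{y_c^2},\qquad\kappa=\beta_c-1,\qquad\ell=\Big(\frac{2\pi^2}{\kappa^2n}\Big)^{1/3},\qquad\omega=\frac{\kappa n\ell^2}2=\pi\sqrt{\frac{n\ell}2}.\tag{2.2}$$

Numerically, $y_c\approx1.084$, $\beta_c\approx1.479$ and $\ell\approx4.41\,n^{-1/3}$. Note that $\omega\asymp n^{1/3}$ and $\kappa>2\log2-1$. As $V$ is concave on $[1,\infty)$,

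$$V(y)-\tfrac12\beta_cy^2\le-\tfrac12\beta_c(y-y_c)^2\qquad(y\ge1).\tag{2.3}$$

**Lemma 2.3.** *Uniformly in $y\in\mathbb R$,*

$$\log|q(y)|\le n(V(y)-1)+O_P(\sqrt n\log n).$$

*For fixed $\delta>0$, equality holds to this accuracy uniformly in $|y|\ge1+\delta$.*

*Proof.* Let $k_y(x)=\log|y+\mathrm i/n-x|\ge\log|y-x|$, and let $\Delta(x)=\#\{i:X_i\le x\}-n(1+x)/2$. Integration by parts gives

$$\sum_ik_y(X_i)=n\,\mathbb Ek_y(X_1)-\int_{-1}^1\Delta\,k_y'\,dx.\tag{2.4}$$

Here $\sup|\Delta|=O_P(\sqrt n)$ and $\int_{-1}^1|k_y'|=O(\log n)$. Also $\mathbb Ek_y(X_1)=V(y)-1+O(1/n)$, because

$$\int_{\mathbb R}\log\frac{|x+\mathrm i\delta|}{|x|}\,dx=\pi\delta.\tag{2.5}$$

For $|y|\ge1+\delta$, use the same argument without the shift $\mathrm i/n$. ∎

The second estimate is a standard small-ball bound for multi-affine polynomials.

**Lemma 2.4.** *Let $\theta_1,\dots,\theta_d$ be independent and uniform on an interval of length $\lambda$. Let $g$ be a function with all moments finite, and put $\Phi=\int g(y)\prod_i(y-\theta_i)\,dy$. Then for every $\delta>0$,*

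$$\mathbb P\Big(|\Phi|<\delta\,(\lambda/8)^d\,\Big|\int g\Big|\Big)\le\sqrt\delta.$$

*Proof.* For every real $c$ we have $\mathbb E|\theta_i-c|^{-1/2}\le\sqrt{8/\lambda}$. The polynomial $\Phi$ is affine in each $\theta_i$, with top coefficient $\pm\int g$. Integrating one variable at a time gives $\mathbb E|\Phi|^{-1/2}\le(8/\lambda)^{d/2}|\int g|^{-1/2}$. Apply Markov's inequality. ∎

## 3 Global minimizer and the limiting fingerprint

### 3.1 Contact points of a Brownian path

Let $B$ be a standard two-sided Brownian motion. For $\alpha\in\mathbb R$ and $b>0$, put

$$\varphi_{\alpha,b}(z)=B(z)+\alpha z-bz^2,\qquad M(\alpha,b)=\operatorname{argmax}\varphi_{\alpha,b},\qquad\mathcal C_b=\bigcup_\alpha M(\alpha,b).$$

Thus $\mathcal C_b$ is the set where $B(z)-bz^2$ touches its least concave majorant. The set $M(\alpha,b)$ is upper semicontinuous in $(\alpha,b)$ and nondecreasing in $\alpha$. Completing the square shows that

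$$v\in M(\alpha,b),\ \ b'>b\quad\Longrightarrow\quad M\big(\alpha+2(b'-b)v,\ b'\big)=\{v\}.\tag{3.1}$$

Hence $\mathcal C_b$ increases with $b$. Write $\mathcal C=\bigcup_b\mathcal C_b$.

**Lemma 3.1.** *Almost surely the following hold.*

1. *$M(0,1)$ is a single point, each $M(\alpha,1)$ has at most two points, and each $M(\alpha,b)$ has at most three.*
2. *Every $\mathcal C_b$ is locally finite. If $M(\alpha,b)=\{v\}$, the same is true for all nearby parameters.*
3. *For each $v\in\mathcal C$ there is a rational pair $(\alpha_v,b_v)$ with $M(\alpha_v,b_v)=\{v\}$. Moreover, for all small $h\ne0$,*
$$B(v+h)-B(v)\le-|h|^{1/2}/\log^2(1/|h|).\tag{3.2}$$

*Proof.* (1) Take disjoint closed rational intervals $J_1<J_2<J_3<J_4$, and normalize $B$ to vanish at $\min J_1$. At most one polynomial $P$ of degree at most two satisfies $\max_{J_i}(B-P)=0$ for $i=1,2,3$, since the difference of two of them has a zero in each $J_i$. The increment of $B$ between $J_3$ and $J_4$ has a density, and it is independent of $P$ and of the increments within $J_4$. So $\max_{J_4}(B-P)=0$ has probability zero. For fixed $b$ use three intervals, and for fixed $(\alpha,b)$ use two.

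(2) For fixed $b$, the process $\alpha\mapsto\max M(\alpha,b)$ is a pure jump process with finitely many jumps on bounded intervals ([12]; [13, Lemma 2.3 and Theorem 2.4]). By the proof of (1), each $M(\alpha,b)$ has at most two points for this $b$. This gives local finiteness for integer $b$, and hence for all $b$. The second assertion follows from upper semicontinuity.

(3) The rational pair exists by (3.1) and (2). On a bounded interval, the increments of $\varphi_{\alpha,b}$ have a law equivalent to Wiener measure. Seen from its maximum, a Brownian path consists of two rescaled meanders [15], and the law of a meander is absolutely continuous with respect to that of the three-dimensional Bessel process [16]. By the Dvoretzky–Erdős test [17], the ratio of that process to $h^{1/2}/\log^2(1/h)$ tends to infinity as $h\downarrow0$. The drift contributes only $O(|h|)$, so (3.2) follows. ∎

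**Lemma 3.2.** *Let $z^-<z^+$ be consecutive points of $\mathcal C_b$. The second divided difference $B[z^-,z,z^+]$ has a unique minimizer $z^\circ\in(z^-,z^+)$, and its minimum $b'$ exceeds $b$. The set $\mathcal C_{b''}\cap(z^-,z^+)$ is empty for $b\le b''<b'$. It equals $\{z^\circ\}$ for $b''=b'$ and for all slightly larger $b''$.*

*Proof.* The chord of $B(z)-b''z^2$ over $[z^-,z^+]$ exceeds that function by

$$\big(B[z^-,z,z^+]-b''\big)(z-z^-)(z^+-z).$$

The endpoints are consecutive in $\mathcal C_{b''}$ exactly when this is positive throughout $(z^-,z^+)$. By (3.2), the divided difference tends to $+\infty$ at both ends. So its minimum $b'$ is attained and exceeds $b$.

At $b''=b'$, the interior contact points are the minimizers. They belong to one set $M(\alpha,b')$ together with $z^\pm$, so there is only one of them by Lemma 3.1(1). For the last assertion, apply what has been proved to the two subintervals. ∎

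We call $z^\circ$ the *splitting point* of $[z^-,z^+]$.

### 3.2 Random bisection and the main theorems

**Definition 3.1.** Given $B$, attach independent fair signs $\varepsilon(v)$ to the points of $\mathcal C$. List $\mathcal C_1$ as $\cdots<v_{-1}<v_0<v_1<\cdots$, where $M(0,1)=\{v_0\}$.

- If $\varepsilon(v_0)=-1$, let $k\ge1$ be the least index with $\varepsilon(v_k)=+1$.
- If $\varepsilon(v_0)=+1$, let $k\le0$ be the greatest index with $\varepsilon(v_{k-1})=-1$.

Start from $[z_0^-,z_0^+]=[v_{k-1},v_k]$. At each step, the splitting point of $[z_j^-,z_j^+]$ replaces the endpoint that has the same sign. Let $Z$ be the common point of these nested intervals.

The intervals do shrink to a point. Their minima $b'_j$ from Lemma 3.2 tend to infinity by local finiteness, and

$$b_j'(z_j^+-z_j^-)^2/4\le2\max_{[z_0^-,z_0^+]}|B|.$$

The law of $Z$ is symmetric. It has no atoms, because given $B$ and $k$, a point lies in at most two of the $2^j$ equally likely intervals of step $j$.

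We can now state the main results.

**Theorem 3.1 (Lifetime of the global minimizer).** *In model (1.2):*

1. *W.h.p., $x^*$ is the smallest or the largest of the $X_i$.*
2. *If $n^2t_n\to0$, then $\mathbb P(T^*>t_n)\to1$. If $n^2t_n\to\infty$, then $\mathbb P(T^*\ge t_n)\to0$.*
3. *For fixed $0<c<1/\beta_c\approx0.676$, the number of real critical points of $p(\cdot,c/n)$ tends to infinity in probability.*

**Theorem 3.2 (Endpoint of the trajectory).** *In model (1.2),*

$$n^{1/3}\xi_n\longrightarrow(2\pi^2/\kappa^2)^{1/3}\,Z\quad\text{in distribution},$$

*and*

$$\frac{p(\xi_n)-p(x^*)}{\max_ip(X_i)-p(x^*)}\longrightarrow1\quad\text{in probability}.\tag{3.3}$$

*Remark 3.1.* In the language of [1], the global minimizer lies in the confinement zone w.h.p. Tracing back every critical point of $p(\cdot,t_n)$ recovers it w.h.p. when the filter width $\sqrt{t_n}$ is much smaller than the mean spacing $2/n$ of the critical points. It is missed w.h.p. when the width is much larger. By (3.3), the error of the algorithm is asymptotically that of the worst critical point.

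## 4 Case study of the extreme critical points

Let $X^+=\max_iX_i$, and write the other roots as $X^+-(1+X^+)D_i$. Then $D_1,\dots,D_{n-1}$ are independent and uniform on $(0,1)$. With $y=X^+-(1+X^+)\sigma$,

$$q(y)=-C_n\,\sigma\,\Pi(\sigma),\qquad\Pi(\sigma)=\prod_i\Big(1-\frac\sigma{D_i}\Big),\qquad C_n=(1+X^+)^n\prod_iD_i.\tag{4.1}$$

The smallest root is treated by symmetry.

### 4.1 Location of the global minimizer

The following lemma contains Theorem 3.1(1).

**Lemma 4.1.** *W.h.p. $x^*$ is an extreme critical point, and both extreme critical values are below $p(0)$. Uniformly over the other critical points, $|p(X_i)-p(0)|=o_P\big(p(0)-p(x^*)\big)$.*

*Proof.* Put $\delta_n=1/(n\sqrt{\log n})$. W.h.p. all $D_i$ exceed $\delta_n$, so $\Pi>0$ on $[0,\delta_n]$. Since $\sum1/D_i=O_P(n\log n)$, w.h.p. $\Pi\ge1/2$ on $[0,1/(n\log^2n)]$. Hence

$$\int_0^{\delta_n}\sigma\Pi\,d\sigma\ge\frac1{4n^2\log^4n}.\tag{4.2}$$

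For $\sigma$ at most a small constant $\sigma_0$,

$$\mathbb E\max_{\sigma\le s\le2\sigma}\Big|1-\frac s{D_1}\Big|^{1/2}\le\int_0^{2\sigma}\sqrt{\frac{2\sigma}D}\,dD+\int_{2\sigma}^1\Big(1-\frac\sigma{2D}\Big)dD\le1-\frac\sigma4\log\frac1\sigma.$$

By independence,

$$\mathbb E\Big(\int_\sigma^{2\sigma}s|\Pi(s)|\,ds\Big)^{1/2}\le\sqrt2\,\sigma\exp\Big(-\frac{(n-1)\sigma}4\log\frac1\sigma\Big).$$

Sum over $\sigma=2^j\delta_n\le\sigma_0$. The terms with $\sigma\le n^{-1/2}$ total $O(n^{-1}e^{-\sqrt{\log n}/9})$, and the others total $O(e^{-\sqrt n/5})$. Since the square root is subadditive, $\int_{\delta_n}^{\sigma_0}\sigma|\Pi|$ is negligible in probability compared with (4.2).

The range $0\le y\le1-\sigma_0$ is negligible too. This follows from Lemma 2.3, because $\log C_n=n(V(1)-1)+o_P(n)$ and $V$ is strictly increasing on $[0,1]$.

Let $y'$ correspond to $\sigma=\delta_n$, and put $E_+=p(y')-p(X^+)$. We have shown that w.h.p. $E_+>0$ and $[y',X^+)$ contains no critical point, and that $\int_0^{y'}|p'|=o_P(E_+)$. The same holds on the left with a quantity $E_-$. So the extreme critical values are $p(0)-(1+o_P(1))E_\pm$, and all others are $p(0)+o_P(\max E_\pm)$. ∎

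### 4.2 Lower bound for the lifetime

Let $\nu=\sum(X^+-X_i)^{-1}$ and $S=\sum(X^+-X_i)^{-2}=O_P(n^2)$, with sums over the other roots. Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$ on $\mathbb C$,

$$q(X^++h)=q'(X^+)\,h\,e^{\nu h}\chi(\sqrt S\,h),$$

where $\chi$ is entire, $\chi(0)=1$ and $|\chi(z)|\le e^{|z|^2/2}$. Cauchy's estimate gives $|\chi(z)-1|\le|z|e^{1+|z|^2}$.

Completing the square, we find that $u(X^+-\nu t\pm\sqrt t,\ t)$ is a positive multiple of

$$\mathbb E\big[(W_1\pm1)\,\chi\big(\sqrt{St}\,(W_1\pm1)\big)\big].$$

For small $St$ this equals $\pm1+O(\sqrt{St})$. So it has sign $\pm$ for $0<t\le c/S$, where $c>0$ is an absolute constant.

At time $c/S$ there is therefore a zero of odd order between the two curves $X^+-\nu t\pm\sqrt t$. By Lemma 2.1 it is simple. Its branch cannot cross either curve, so it ends at $X^+$. The lifetime of $X^+$ is thus at least $c/S$, which proves the first half of Theorem 3.1(2).

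### 4.3 Upper bound for the lifetime

Let $L=L_n\to\infty$ with $L\le\log n$. Put $R=n/L$, $z=R\sigma$ and $\zeta_i=RD_i$. Define

$$f_a(z)=z\,(eR)^{Lz}\,e^{L(az-z^2/2)}\prod_{i=2}^{n-1}\Big(1-\frac z{\zeta_i}\Big),\qquad\psi_a(z)=z\log|z|+az-\frac{z^2}2.$$

The root $\zeta_1$ has been left out on purpose. We need two lemmas.

**Lemma 4.2.** *For fixed $a$ and any fixed interval $J$ with nonempty interior, possibly unbounded,*

$$L^{-1}\log\int_J|f_a|\longrightarrow\sup_J\psi_a\quad\text{in probability}.$$

*The same holds if the factor with $i=1$ is included.*

*Proof.* Let $P(z)=\sum_i\log|1-z/\zeta_i|$. We have

$$R\,\mathbb E\log|1-z/\zeta_i|=z\log|z|-z\log R+(R-z)\log|1-z/R|.$$

The last term is $-z+O(z^2/R)$ on all of $\mathbb R$. Therefore

$$\mathbb EP(z)=L\big(z\log|z|-z\log(eR)\big)+o(L)(1+z^2),\qquad\operatorname{Var}P(z)\le CL|z|.$$

So $L^{-1}\log|f_a|\to\psi_a$ in $L^1_{\rm loc}$, in probability. Jensen's inequality on short subintervals gives the lower bound.

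For the upper bound, take $\delta=L^{-1/5}$ and $k(\zeta)=\log|(z+\mathrm i\delta-\zeta)/(\mathrm i\delta-\zeta)|$. Then

$$P(z)\le\sum_ik(\zeta_i)+\sum_i\log\frac{|\mathrm i\delta-\zeta_i|}{\zeta_i}.$$

By (2.5), the second sum is $O_P(\delta L)$, and the mean of the first is at most $\mathbb EP(z)+\pi\delta L$. Moreover,

$$|k'(\zeta)|\le C\delta^{-2}(1+z^2)(1+\zeta)^{-2},$$

and the centred counting function of the $\zeta_i$ has mean absolute value at most $\sqrt{L\zeta}$. Integrating by parts as in (2.4), we bound the fluctuation of the first sum by $O_P(\delta^{-2}\sqrt L)(1+z^2)$, uniformly in $z$. Hence $P(z)\le\mathbb EP(z)+o_P(L)(1+z^2)$ on $\mathbb R$, which gives the upper bound. ∎

For $c>2$, put $a(c)=c-1-\log c$. On $[0,\infty)$ the function $\psi_{a(c)}$ has its unique maximum at $c$, with value $G(a(c))=c^2/2-c$. Note that $G'(a(c))=c$. Let

$$\Psi(a)=\int_0^\infty f_a(z)\,dz.$$

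**Lemma 4.3.** *For fixed $c>2$ and $a=a(c)$, we have $L^{-1}\log|\Psi(a)|\to G(a)$ in probability.*

*Proof.* Only the lower bound needs proof. Fix a small $\eta>0$ and let $I=[c-\eta,c+\eta]$. Condition on the number $d=(2\eta+o_P(1))L$ of roots of $f_a$ in $I$ and on the roots outside $I$. The inner roots $\theta_i$ are then independent and uniform on $I$. Put $g=f_a/\prod(z-\theta_i)$ on $(0,\infty)$. This function has constant sign on $I$, and it depends on the $\theta_i$ only through a constant factor.

By the law of large numbers, $\prod|z-\theta_i|\ge(2\eta/e)^de^{-o_P(L)}$ outside $I$, since the minimum there is attained at an endpoint. If $\eta'/\eta$ is small enough, then w.h.p.

$$\prod|z-\theta_i|\le\prod(|c-\theta_i|+\eta')\le(1.5\,\eta/e)^d\qquad\text{for }|z-c|\le\eta'.$$

By Lemma 4.2, the integral of $|g|$ over $I$ therefore dominates the rest, and $|\int g|\ge\eta^{-d}e^{LG(a)-o_P(L)}$. Lemma 2.4 with $\delta=1/L$ now gives $|\Psi(a)|\ge4^{-d}e^{LG(a)-o_P(L)}$. Let $\eta\to0$. ∎

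*Proof of the second half of Theorem 3.1(2).* It suffices to show that w.h.p. no branch starting at $X^+$ reaches the time $t=(1+X^+)^2L/n^2$.

At this time, each real $a$ corresponds to a point $x$ at which $q(y)g_t(x-y)$ is a positive multiple of $(z-\zeta_1)f_a(z)$. Split $u(x,t)=u_++u_-$ into the integrals over $y>X^+$ and $y<X^+$. These correspond to $z<0$ and $z>0$.

For $a=a(2.1)<0.36$ we have $G(a)=0.105$ and $\psi_a(-1/5)>0.22$. By Lemma 4.2 and monotonicity in $a$, w.h.p.

$$u_+>2\int_{-\infty}^{X^+}|q(y)|\,g_t(x-y)\,dy\qquad\text{for all }a\le a(2.1).$$

Suppose that the branch exists. The second case of Lemma 2.2 forces $x>x(t)$. The first case then gives $u\le u_+$, that is, $u_-\le0$. So it is enough to prove that the event

$$\mathcal A=\{u_-\le0\text{ for all }a\in[a(2.05),a(2.1)]\}$$

has probability tending to zero.

The sign of $u_-$ is that of $\Psi'(a)/L-\zeta_1\Psi(a)$. (A leave-one-out identity of this kind is also used in [8].) Thus $\mathcal A$ says that $\Psi(a)e^{-L\zeta_1a}$ is nonincreasing on this interval.

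Fix $k$, and put $c_j=2.05+j/(20k)$ and $a_j=a(c_j)$ for $0\le j\le k$. By Lemma 4.3 and $G'(a(c))=c$, w.h.p.

$$e^{Lc_j(a_{j+1}-a_j)}<\frac{|\Psi(a_{j+1})|}{|\Psi(a_j)|}<e^{Lc_{j+1}(a_{j+1}-a_j)}\qquad(0\le j<k).\tag{4.3}$$

This event does not involve $\zeta_1$. Assume (4.3) and $\mathcal A$, and let $0<j<k$.

- If $\zeta_1\ge c_{j+1}$, the absolute value of our nonincreasing function drops from $a_j$ to $a_{j+1}$. Hence $\Psi(a_j)>0$.
- If $\zeta_1\le c_{j-1}$, its absolute value rises from $a_{j-1}$ to $a_j$. Hence $\Psi(a_j)<0$.

Given $\Psi$, the values of $\zeta_1\in[c_0,c_k]$ compatible with $\mathcal A$ therefore span at most three grid steps. So

$$\mathbb P\big(\mathcal A\mid\zeta_1\in[c_0,c_k]\big)\le3/k+o(1).$$

Let $\mathcal N$ be the number of the $\zeta_i$ in $[c_0,c_k]$. It is binomial with mean tending to infinity. Since $\mathcal A$ is symmetric in the $\zeta_i$,

$$\mathbb P(\mathcal A)\le\frac{2\,\mathbb E[\mathcal N\mathbf 1_{\mathcal A}]}{\mathbb E\mathcal N}+o(1)=2\,\mathbb P\big(\mathcal A\mid\zeta_1\in[c_0,c_k]\big)+o(1)\le\frac6k+o(1).$$

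Let $k\to\infty$. ∎

## 5 Case study of the surviving trajectory

### 5.1 Coordinates and approximation

For $\alpha\in\mathbb R$ and $b>0$, set

$$a=\frac{\kappa\ell\alpha}2,\qquad\beta=1+\kappa b,\qquad x=\frac a\beta,\qquad t=\frac1{n\beta},\qquad w(y)=e^{n(ay-\beta y^2/2)}.$$

Then $u(x,t)$ is a positive multiple of

$$F(\alpha,b)=\int_{\mathbb R}qw=F_-+F_0+F_+,$$

where the three terms are the integrals over $(-\infty,-1)$, $[-1,1]$ and $(1,\infty)$. Since $n$ is odd, $F_-<0<F_+$. The surviving branch becomes a continuous curve $\alpha=\Gamma(b)$ on which $F=0$. By (2.2),

$$ny^2/2+\log w(y)=\omega(\alpha z-bz^2)\qquad\text{for }y=\ell z.\tag{5.1}$$

Let $m=\lfloor n^{2/5}\rfloor$ and $N=n-m$. Write $q=q_0q_1$, where $q_0$ has the roots $X_1,\dots,X_N$. The factor $q_0$ will determine the Brownian path, and $q_1$ will randomize the signs. Put

$$\Lambda(y)=\log|q_0(y+\mathrm i/n)|\ge\log|q_0(y)|,\qquad Q=|q_1(0)|\,e^{\Lambda(0)},\qquad\rho=\frac{\log^{14}n}n.$$

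Chebyshev's inequality gives $\log Q=-n+O_P(\sqrt n)$. The next two lemmas are proved in the appendices.

**Lemma 5.1 (Brownian approximation).** *The roots can be coupled with one Brownian motion $B$, with $q_1$ independent of $(q_0,B)$, so that uniformly in $|y|\le1/2$,*

$$\Lambda(y)-\Lambda(0)=nV(y)+\omega B(y/\ell)+\Theta(y)+O_P(\log^2n).$$

*Here $\Theta(0)=0$ and $\Theta$ has Lipschitz constant $O_P(\sqrt n)$.*

**Lemma 5.2 (No cancellation).** *Let a closed interval $J\subset[-1/2,1/2]$ and bounded parameters $(\alpha,b)$ be nonrandom; they may depend on $n$. Put $f=q_0w$ and $H=\Lambda+\log w$. Call $y_0$ a peak if $[y_0-2\rho,y_0+2\rho]\subset J$ and*

$$H(y)\le H(y_0)-\log^4n\qquad\text{for all }y\in J\text{ with }|y-y_0|\ge\rho.$$

*W.h.p., whenever $y_0$ is a peak,*

$$\max_J|f|\ge e^{H(y_0)-\log^3n}\qquad\text{and}\qquad\Big|\int_Jf\Big|\ge n^{-5/4}\max_J|f|.$$

The factor $q_1$ varies slowly. If $y_0$ is independent of $q_1$, then $\sum_{i>N}|y_0-X_i|^{-1}=O_P(m\log n)$. Hence w.h.p.

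$$\big|q_1(y)/q_1(y_0)-1\big|\le e^{\sqrt n\,|y-y_0|}-1\qquad\text{for all }y.\tag{5.2}$$

We say that an object is *fixed by $B$* if it is a measurable function of $B$ that does not depend on $n$. A number fixed by $B$ is $O_P(1)$. A statement that holds w.h.p. for each member of a countable family also holds w.h.p. for a member fixed by $B$.

### 5.2 The sign of the central integral

For $v\in\mathcal C$, let $(\alpha_v,b_v)$ be the first pair, in some enumeration, provided by Lemma 3.1(3). Let $w_v$ be the corresponding weight. Define

$$S_v=\int_{|y-\ell v|\le\rho}q_0w_v\,dy,\qquad\varepsilon_n(v)=\operatorname{sign}q_1(\ell v)\cdot\operatorname{sign}S_v,$$

with $\operatorname{sign}0=1$.

**Lemma 5.3.** *Let a compact set $K\subset\mathbb R\times[1,\infty)$ and a nonempty closed set $A\subset\mathbb R$ be fixed by $B$.*

1. *For finitely many distinct points of $\mathcal C$ fixed by $B$, the conditional law of their signs $\varepsilon_n$, given $B$, tends to that of independent fair signs.*
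2. *Uniformly on $K$,*
$$\int_{\ell A\cap[-1,1]}|q|w\le Q\exp\big(\omega(\max_A\varphi_{\alpha,b}+o_P(1))\big).$$
3. *W.h.p., if all points of the finite set $M(K)=\bigcup_{(\alpha,b)\in K}M(\alpha,b)$ have the same sign $\varepsilon_n(v)=\varepsilon$, then uniformly on $K$,*
$$\varepsilon F_0(\alpha,b)=Q\exp\big(\omega(\max_{\mathbb R}\varphi_{\alpha,b}+o_P(1))\big).$$

*Proof.* (1) Condition on $(B,q_0)$, which determines all the $S_v$. Take any nonempty subset of the given points. The function $x\mapsto\prod_v\operatorname{sign}(\ell v-x)$, with the product over this subset, takes each value $\pm1$ with probability at least $c\ell$ under the uniform law. Here $c>0$ is fixed by $B$ and $n$ is large. So the conditional mean of $\prod_v\varepsilon_n(v)$ has absolute value at most $(1-c\ell)^m$. This tends to zero because $m\ell\to\infty$.

(2) For $|y|=|\ell z|\le1/2$, Lemma 5.1, (5.1) and (5.2) give

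$$\log(|q|w/Q)\le\omega\varphi_{\alpha,b}(z)+n\big(V(y)-y^2/2\big)+o_P(\omega)(1+|z|).$$

The middle term is $o(\omega)$ for bounded $z$. It is always at most $\gamma\omega z^2$, where $\gamma=(2\log2-1)/\kappa<1\le b$. So large $z$ are negligible. For $1/2\le|y|\le1$, Lemma 2.3 gives $|q|w\le Qe^{-cn}$ w.h.p.

(3) Choose disjoint short rational intervals $J_v$, fixed by $B$, with each $v\in M(K)$ in the interior of $J_v$. We claim that w.h.p., for all parameters in $K\cup\{(\alpha_v,b_v)\}$,

$$\Lambda(y)+\log w(y)+\sqrt n\,|y-\ell v|\le\Lambda(\ell v)+\log w(\ell v)-\log^4n\tag{5.3}$$

whenever $y\in\ell J_v$ and $|y-\ell v|\ge\rho$.

To see this, write $y=\ell(v+h)$ and use Lemma 5.1. Apart from $\omega B$ and the error $O_P(\log^2n)$, the terms on the left change by at most $C\omega|h|$ w.h.p., with $C$ fixed by $B$. If $J_v$ is short enough, (3.2) gives

$$\omega\big(B(v+h)-B(v)+C|h|\big)\le-\frac{\omega|h|^{1/2}}{2\log^2n}\le-\frac{\sqrt{n\rho}}{\log^2n}=-\log^5n.$$

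Here we used $\omega|h|^{1/2}=\pi\sqrt{n|y-\ell v|/2}$. This proves (5.3).

In particular, $\ell v$ is a peak for $J=\ell J_v$ and the weight $w_v$. Lemma 5.2 and (5.3) imply that w.h.p.

$$|S_v|\ge\tfrac12n^{-5/4}\max_J|q_0w_v|\ge w_v(\ell v)\,e^{\Lambda(\ell v)-2\log^3n}.$$

On $|y-\ell v|\le\rho$, the factor $q_1w/w_v$ is constant up to a relative error $O_P(n^{2/3}\rho)$, uniformly on $K$. We have $n^{2/3}\rho^2=o(n^{-5/4})$, and the rest of $J$ is negligible by (5.2) and (5.3). Therefore

$$\int_Jqw=(1+o_P(1))\,q_1(\ell v)\,\frac{w(\ell v)}{w_v(\ell v)}\,S_v.$$

This has sign $\varepsilon_n(v)$. By Lemma 5.1 and (5.2), its absolute value is at least $Q\exp(\omega(\varphi_{\alpha,b}(v)-o_P(1)))$.

Finally, let $A$ be the closure of the complement of $\bigcup J_v$. The difference $\max_{\mathbb R}\varphi_{\alpha,b}-\max_A\varphi_{\alpha,b}$ is continuous and positive on $K$. By (2), the integral over $\ell A\cap[-1,1]$ is negligible. Summing over $v$ gives the lower bound, and (2) with $A=\mathbb R$ gives the upper bound. ∎

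### 5.3 The outer integrals

Put $s_n=n^{-1/7}$ and $\bar b_n=1+s_n\ell/y_c$.

**Lemma 5.4.** *W.h.p. the following hold.*

1. *If $b\ge\bar b_n$ and $\pm\alpha\le0$, then $|F_\pm|\le Qe^{-\sqrt n}$.*
2. *If $\pm\alpha\ge2s_n$, then $\pm F(\alpha,\bar b_n)>0$.*
3. *On a compact subset of $\mathbb R\times(1,\infty)$ fixed by $B$, both $|F_\pm|$ are at most $Qe^{-\sqrt n}$.*

*Proof.* For bounded $\alpha$, Lemma 2.3 and (2.3) give

$$\log\frac{|F_\pm(\alpha,\bar b_n)|}Q=\frac{\kappa y_c}2\,n\ell\,(\pm\alpha-s_n)+O_P(\sqrt n\log n).\tag{5.4}$$

Indeed, the main term is the value of $nV+\log w$ at $\pm y_c$. Its maximum over $\pm y\ge1$ exceeds this value by $O(n\ell^2)$. For the lower bound, integrate over $|y\mp y_c|\le1/n$.

Now $n\ell s_n\asymp n^{11/21}\gg\sqrt n\log n$. Taking $\alpha=0$ in (5.4) and using monotonicity in $\alpha$ and $b$ proves (1).

At $\alpha=2s_n$, (5.4) and Lemma 5.3(2) give $F_+>\int_{-\infty}^1|q|w$. The ratio of these two quantities increases with $\alpha$. Together with the mirror argument, this proves (2).

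For (3), note that on such a compact set $\beta-\beta_c$ is bounded below by a positive number, while $a\to0$. Apply Lemma 2.3 and (2.3). ∎

Since $\omega\asymp n^{1/3}$, a term bounded by $Qe^{-\sqrt n}$ is negligible against the estimate in Lemma 5.3(3).

### 5.4 The trajectory performs the bisection

*Proof of Theorem 3.2.* Run Definition 3.1 with the signs $\varepsilon_n$ in place of $\varepsilon$. Fix a number of steps and a bound on the initial index $|k|$. By Lemma 5.3(1), a large bound is exceeded with small limiting probability. Only finitely many sign patterns remain, and for each of them all the choices below are fixed by $B$.

We show by induction that there are $b_j>1$ and $\alpha_j^-<\alpha_j^+$ such that $z_j^\pm$ are consecutive in $\mathcal C_{b_j}$, and w.h.p.

$$M(\alpha_j^\pm,b_j)=\{z_j^\pm\},\qquad\alpha_j^-<\Gamma(b_j)<\alpha_j^+.\tag{5.5}$$

We repeatedly use the fact that $\Gamma$ cannot meet a curve on which $F\ne0$.

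*The initial interval.* Suppose that $\varepsilon_n(v_0)=-1$; the other case is its mirror image. Then $v_0,\dots,v_{k-1}$ have sign $-1$ and $v_k$ has sign $+1$. By Lemma 3.1(1), we can choose $0\le\alpha_0^-<\alpha_0^+$ with $M(\alpha_0^\pm,1)=\{z_0^\pm\}$. Choose $b_0>1$ so close to $1$ that $M(0,b)$, $M(\alpha_0^\pm,b)$ and $\mathcal C_b\cap[v_0,v_k]$ are constant for $1\le b\le b_0$.

Near $(0,1)$ we have $M=\{v_0\}$. So Lemmas 5.3(3) and 5.4(1) give $F(\alpha,\bar b_n)<0$ for $-2s_n\le\alpha\le0$. With Lemma 5.4(2), this yields

$$0<\Gamma(\bar b_n)<2s_n.$$

For $\bar b_n\le b\le b_0$ we have $F(0,b)<0$ for the same reason. We also have $F(\alpha_0^+,b)>0$, since there $F_0$ and $F_+$ are positive and $F_-$ is negligible. Hence $0<\Gamma(b_0)<\alpha_0^+$.

On $[0,\alpha_0^-]\times\{b_0\}$, all maximizers lie among $v_0,\dots,v_{k-1}$, so $F<0$ there. This proves (5.5) for $j=0$.

*The induction step.* From now on $F_\pm$ are negligible, by Lemma 5.4(3). Let $z^\circ$ be the splitting point of $[z_j^-,z_j^+]$. By Lemma 3.2 and (3.1), we can choose $b_{j+1}>b_j$ and $\alpha^\circ$ with

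$$\mathcal C_{b_{j+1}}\cap(z_j^-,z_j^+)=\{z^\circ\}=M(\alpha^\circ,b_{j+1}).$$

On the segments

$$\alpha^\pm(b)=\alpha_j^\pm+2(b-b_j)z_j^\pm,\qquad b_j\le b\le b_{j+1},$$

the maximizer is $z_j^\pm$, by (3.1). So $\pm F>0$ on them, and $\Gamma(b_{j+1})$ lies between $\alpha^-(b_{j+1})$ and $\alpha^+(b_{j+1})$.

If $\varepsilon_n(z^\circ)=+1$, all maximizers on $[\alpha^\circ,\alpha^+(b_{j+1})]\times\{b_{j+1}\}$ have sign $+1$. Hence $F>0$ there, and $\Gamma(b_{j+1})<\alpha^\circ$. If $\varepsilon_n(z^\circ)=-1$, we get $\Gamma(b_{j+1})>\alpha^\circ$ in the same way. In both cases (5.5) holds for $j+1$.

*Passage to time zero.* The point $(\alpha_j^+,b_j)$ lies to the right of the surviving branch. By Lemma 2.2, at that point

$$|F|\le\int_{\xi_n}^\infty|q|w.$$

Fix $\delta>0$. If $\xi_n\ge\ell(z_j^++\delta)$, this inequality contradicts Lemma 5.3(2) and (3), applied with $A=[z_j^++\delta,\infty)$. Arguing likewise on the left, we obtain w.h.p.

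$$z_j^--\delta<\xi_n/\ell<z_j^++\delta.$$

By Lemma 5.3(1), the law of this interval converges to that of the corresponding interval built from fair signs. Let $n\to\infty$, then remove the bound on $|k|$, and finally let $j\to\infty$ and $\delta\to0$. This gives $\xi_n/\ell\to Z$ in distribution.

In particular, w.h.p. $\xi_n$ is not an extreme critical point. So (3.3) follows from Lemma 4.1. ∎

*Proof of Theorem 3.1(3).* The time $c/n$ corresponds to a fixed $b>1$. By (3.1), each $v_i\in\mathcal C_1$ is the only point of some $M(\alpha_i,b)$, and $\alpha_i$ increases with $i$. By Lemmas 5.3(3) and 5.4(3), $F(\alpha_i,b)$ has sign $\varepsilon_n(v_i)$ w.h.p. Any finite number of these signs are asymptotically independent and fair. The number of sign changes of $F(\cdot,b)$ therefore tends to infinity in probability. ∎

## 6 Conclusion

For independent uniform critical points, the success of heat convexification on quartics does not extend to high degree, even with probability bounded away from zero. The global minimizer is lost at a time of order $n^{-2}$, while the polynomial remains nonconvex for a time of order at least $n^{-1}$. The surviving trajectory ends near the centre of the interval, at a point selected by asymptotically fair signs.

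These results are asymptotic. We give no rate of convergence, and we make no claim about small degrees or about other laws for the critical points. The rate at which $\mathbb P(\xi_n=x^*)$ tends to zero remains open.

## Appendix A. Proof of Lemma 5.1

Let $\Delta$ be the centred counting function of $X_1,\dots,X_N$. By the theorem of Komlós, Major and Tusnády [18], these roots can be coupled with a Brownian bridge so that $\Delta$ differs from $\sqrt N$ times the bridge by $O_P(\log n)$, uniformly. After enlarging the probability space, we can write this as

$$\Delta(x)=\sqrt{N/2}\,\Big[W(x)-W(-1)-\tfrac{1+x}2\big(W(1)-W(-1)\big)\Big]+O_P(\log n),$$

where $W$ is a two-sided Brownian motion. Insert this into (2.4), applied to $N$ roots. We get

$$\Lambda(y)-\Lambda(0)=nV(y)+\sqrt{N/2}\int_{\mathbb R}(k_y-k_0)\,dW+\Theta(y)+O_P(\log^2n),$$

where

$$\Theta(y)=-\Big[m+\sqrt{N/2}\,\big(W(1)-W(-1)\big)\Big]V(y)-\sqrt{N/2}\int_{|x|>1}(k_y-k_0)\,dW.$$

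For $|y|\le1/2$, integration by parts bounds the $y$-derivative of the last integral by a constant times

$$|W(1)|+|W(-1)|+\int_{|x|>1}|W(x)|\,x^{-2}\,dx.$$

So $\Theta$ has Lipschitz constant $O_P(\sqrt n)$.

Now put $\widetilde B(y)=\pi^{-1}\int_{\mathbb R}\log|1-y/x|\,dW(x)$. Up to sign, its kernel is the Hilbert transform of the oriented indicator of $[0,y]$. The Hilbert transform is an isometry of $L^2$, so $\widetilde B$ is a standard two-sided Brownian motion.

The function $y\mapsto k_y(x)$ is the convolution of $y\mapsto\log|y-x|$ with the Poisson kernel $P_n(h)=n/(\pi(1+n^2h^2))$. By the stochastic Fubini theorem,

$$\int_{\mathbb R}(k_y-k_0)\,dW=\pi\big[(P_n*\widetilde B)(y)-(P_n*\widetilde B)(0)\big].$$

Uniformly in $|y|\le1/2$ and $h\ne0$, we have $|\widetilde B(y+h)-\widetilde B(y)|\le O_P(1)\,|h|^{1/2}(1+|\log|h||)$. The last display therefore equals $\pi\widetilde B(y)+O_P(n^{-1/2}\log n)$.

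Set $B(z)=\ell^{-1/2}\widetilde B(\ell z)$. Since $\sqrt n-\sqrt N\to0$, formula (2.2) gives the required expansion. The law of $B$ does not depend on $n$, so the couplings for different $n$ can be glued along a single $B$. The roots of $q_1$ are then drawn independently. ∎

## Appendix B. Proof of Lemma 5.2

Let $Y_1<\dots<Y_N$ be the roots of $q_0$. Put $d=2\lfloor\sqrt{\log n}\rfloor$ and $I_j=[Y_j,Y_{j+d+1}]$. Elementary union bounds show that the following event $\mathcal G$ holds w.h.p.:

- every interval of length $1/n$ contains at most $\log n$ roots;
- $n^{-21/20}\le|I_j|\le n^{-1}\log^2n$ for all $j$;
- at least $d$ roots lie on each side of $[-1/2,1/2]$.

### B.1 The height of the peak

Assume $\mathcal G$, and let $y_0$ be a peak. Some $y$ within $1/n$ of $y_0$ is at distance at least $1/(8n\log n)$ from every root. For this $y$,

$$\Lambda(y_0)-\log|q_0(y)|\le\sum_i\log\Big(1+\frac2{n|y-Y_i|}\Big)=O(\log^2n).$$

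Also $\log w(y)-\log w(y_0)=O(1)$. This proves the first inequality of the lemma. Since $|f|\le e^H$, it also shows that every maximizer of $|f|$ on $J$ lies within $\rho$ of $y_0$.

### B.2 Reduction to few windows

Let $A_j$ be the event that $\mathcal G$ holds, a peak exists, and $|f|$ attains its maximum over $J$ in the middle gap $[Y_{j+d/2},Y_{j+d/2+1}]$ of $I_j$. If $\mathcal G$ holds and a peak exists, then some $A_j$ occurs. On $A_j$ we have $I_j\subset J$.

Let $\mathcal F_j$ be generated by all the $Y_i$ except the $d$ inner roots of $I_j$. Given $\mathcal F_j$, the inner roots are distributed as independent uniform points $\theta_1,\dots,\theta_d$ of $I_j$. Call $j$ *eligible* if $\mathbb P(A_j\mid\mathcal F_j)>0$. We claim that at most $7\log^{15}n$ indices are eligible.

If $j$ is eligible, moving the inner roots of $I_j$ produces a configuration in $A_j$, with some peak $y_0'$. The move changes $H$ by at most $d\log(1+n|I_j|)\le\log n$ everywhere. So the leftmost maximizer $\hat y$ of the original $H$ on $J$ is within $\rho$ of $y_0'$, and $I_j$ lies within $3\rho$ of $\hat y$.

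The modified configuration satisfies $\mathcal G$. Hence at most $(6n\rho+1)\log n+d$ of the original roots lie within $3\rho$ of $\hat y$. This proves the claim.

It now suffices to prove that, for some $c>0$ and uniformly in $j$,

$$\mathbb P\Big(A_j\text{ and }\Big|\int_Jf\Big|<n^{-5/4}\max_J|f|\ \Big|\ \mathcal F_j\Big)\le Ce^{-cd}+n^{-1/11}.\tag{B.1}$$

Indeed, the right side is $o(\log^{-15}n)$.

### B.3 The estimate in one window

Put $\lambda=|I_j|$ and write $f=g\prod_i(y-\theta_i)$. The function $g$ is $\mathcal F_j$-measurable and has constant sign inside $I_j$. Let $\mu$ be the maximum of $|g|$ on the middle half of $I_j$.

Map $I_j$ affinely onto $[-1,1]$, and let $s$ and $s_i$ be the images of $y$ and $\theta_i$. Call the inner roots *balanced* if the two middle $s_i$ lie in $[-\eta,\eta]$ and

$$\prod_i(|s_i|+\eta)\le e^{-d/2}\min_\pm\prod_i(1\pm s_i).$$

We have $\mathbb E\log(1\pm s_i)-\mathbb E\log|s_i|=\log2>1/2$. So for a small fixed $\eta<1/2$, Chernoff's bound shows that balance fails with conditional probability at most $Ce^{-cd}$.

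If no balanced configuration belongs to $A_j$, then (B.1) follows. Otherwise take one that does. For it, $|f|$ is maximal at a point with $|s|\le\eta$. Comparing with that point gives, for $y\in J\setminus I_j$,

$$|g(y)|\le\mu\,\frac{\prod(|s_i|+\eta)}{\prod|s-s_i|}\le\mu\,e^{-d/2}\Big(\frac{1+|s|}2\Big)^{-d}.$$

Hence $\int_{J\setminus I_j}|g|\le\lambda\mu e^{-d/2}$.

On the middle three quarters of $I_j$, the event $\mathcal G$ gives

$$|(\log|g|)''|\le C(\lambda^{-2}+n^2)\log n\le C'\lambda^{-2}\log^5n.$$

Start at the point where $\mu$ is attained, and move in a direction in which the derivative of $\log|g|$ is nonnegative. Then $|g|\ge\mu/2$ over a length $\lambda/\log^3n$. Since $g$ does not change sign inside $I_j$, for large $n$ we get

$$\Big|\int_Jg\Big|\ge\frac{\lambda\mu}{4\log^3n}.\tag{B.2}$$

This inequality does not involve the inner roots.

For every balanced configuration in $A_j$ we have $\max_J|f|\le\mu\lambda^d$. By (B.2) and $\lambda\ge n^{-21/20}$, the event in (B.1) then implies

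$$\Big|\int_Jf\Big|<4n^{-1/5}\log^3n\cdot\lambda^d\,\Big|\int_Jg\Big|.$$

By Lemma 2.4, this has conditional probability at most

$$\big(4\cdot8^d\,n^{-1/5}\log^3n\big)^{1/2}=n^{-1/10+o(1)}.$$

This proves (B.1) and the lemma. ∎
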